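# STABILITY AND UNIFORM PARTICLE APPROXIMATION OF NONLINEAR FILTERS FOR RANDOM WALKS AND INTEGRATED RANDOM WALKS OBSERVED IN CLUTTER

Claude

*Autonomous unpublished manuscript*

We consider a Gaussian random walk, or an integrated one, observed through a spatially homogeneous sensor whose likelihood function has finite variance and nonnegative correlations vanishing at infinity. A radar with false alarms is an example. The signal is not ergodic, and the likelihood does not confine the state. If a certain information rate is zero, no estimator tracks the signal. If it is positive, then on average over the observations the optimal filter has bounded error, forgets its initial condition exponentially fast and is Lipschitz w.r.t. local errors in the Hilbert metric. Moreover, a particle filter with a random number of particles then has accuracy $\delta$ at all times, at mean cost $O(\delta^{-2-\varepsilon})$ per step. For transient signals, and finite range sensors with missed detections, the cost cannot be made deterministic: every on-line algorithm with a bounded number of likelihood evaluations per step loses the signal.

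*Key words and phrases.* Nonlinear filter, particle filter, stability, Hilbert metric, clutter, directed polymer, phase transition.

## 1. Introduction

Le Gland and Oudjane [15], following Del Moral and Guionnet [6], deduced the uniform convergence of particle filters from the stability of the optimal filter. They observed that mixing is only needed for the product of the transition kernel and the likelihood function. It can therefore come from the signal or, as in their Example 3.10, from a likelihood with compact support; see also Budhiraja and Ocone [3].

Later work has extended each of these two mechanisms. Ergodic signals and drift conditions are treated in [7, 13, 21, 22], and nonergodic signals with a likelihood that decays at infinity in [8, 9, 17]. The recent perturbation theory of Del Moral and Gerber [5] requires no stability of the signal, but relies on confinement by the likelihood. Observability gives another route to stability for nonergodic signals, without a rate; see van Handel [20].

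Several standard tracking problems have neither mechanism. The target drifts away, and the sensor returns false alarms everywhere, or a noisy image, or an altitude shared by many places on a map. Far from the target the likelihood is a stationary random field, and its largest values need not be near the target.

In this article we determine when such filters can track the signal, and show that they are then stable and can be approximated uniformly in time. The signal is a Gaussian random walk or an integrated one (Assumption K). Decay of the likelihood is replaced by decay of its *correlations* (Assumption S). Everything depends on the relative entropy rate $I$ of the observations w.r.t. those of an empty scene.

- If $I=0$, the error of every estimator tends to infinity in probability (Theorem 4.3).
- If $I>0$, the error of the optimal filter has bounded moments of all orders. The filter is exponentially stable, and local errors $\delta$ in the Hilbert metric produce a global error $O(\delta)$ (Theorems 4.1 and 4.2).
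- If $I>0$, a sequential particle filter has error $\delta$ uniformly in time, at mean cost $O(\delta^{-2-\varepsilon})$ per step (Theorem 6.3).
- If the signal is transient, and the sensor has finite range and missed detections, no on-line algorithm with a bounded number of likelihood evaluations per step can track it (Theorem 6.4).

A random number of particles was introduced in [15] to remove a constant from an error bound. The last two results show that here it is unavoidable, already for a target with nearly constant velocity on the line, in light clutter.

The likelihood ratio in this problem is the partition function of a directed polymer, and the true model is the size-biased law used by Birkner [1]. Kim and Lamacraft [12] studied the lattice inference problem under the name of planted directed polymer, and gave numerical and heuristic evidence for a bounded error in dimension one. McCulloch and Nahum [16] describe its phase diagram in dimensions two and three by renormalization arguments and simulation. For independent lattice disorder, the rigorous theory of the partition function is due to Bolthausen [2], Comets and Vargas [4], Lacoin [14], and Junk and Lacoin [11], among others. Proposition 3.1 and Section 5 adapt arguments from [2, 4, 14] to general sensors. They show that in Poisson clutter $I>0$ at every intensity for a random walk on the line or in the plane, and that there is a critical intensity for the other signals considered. Our main contribution is the filtering theory of Sections 4 and 6, which covers the whole region $I>0$.

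All estimates are averaged over observations generated by the model, and the constants are not explicit. Nonlinear dynamics, exponentially unstable dynamics and a terrain that is revisited are not treated.

Section 2 describes the model. Section 3 contains the two estimates that replace mixing, and Section 4 applies them to stability. Section 5 gives conditions for $I>0$ and for $I=0$. Particle filters are studied in Section 6.

## 2. Optimal filter for homogeneous sensors

The state sequence takes values in $E=\mathbb R^m$ and satisfies
$$X_n=AX_{n-1}+W_n,\qquad X_0\sim\mu_0,$$
where the $W_n$ are standard Gaussian vectors, independent of each other and of $X_0$. Their density is denoted by $q$, and the transition kernel by $Q$. The sensor sees the position $HX_n$, where $H$ is a linear map from $E$ onto $\mathbb R^d$.

**Assumption K** (Kinematic signal). The support of $\mu_0$ is compact, $(A-\mathrm{Id})^m=0$, and $HA^kx=0$ for all $k\ge0$ implies $x=0$.

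This covers the random walk $A=H=\mathrm{Id}$. After a linear change of coordinates, it also covers the nearly constant velocity and nearly constant acceleration models with nondegenerate noise. The matrix $A^n$ is a polynomial in $n$ of degree less than $m$, hence
$$\|A^n\|\le C(1+n)^m,\qquad \|\mathrm{Cov}(X_n-A^nX_0)\|\le C(1+n)^{2m}.\tag{1}$$
The signal is called *recurrent* if $A=\mathrm{Id}$ and $m\le2$, and *transient* otherwise.

**Remark 2.1.** Let $G_n$ be the maximum of the density of $H(X_n-A^nX_0)$. For a transient signal,
$$G:=\sum_{n\ge1}G_n<\infty .$$
Indeed, if $A=\mathrm{Id}$, then $d=m\ge3$ and $G_n=Cn^{-d/2}$. Otherwise $HA^k$ is a nonconstant polynomial in $k$, since $HA=H$ would force $H$ to be injective and $A=\mathrm{Id}$. The covariance $\sum_{k<n}HA^k(HA^k)^*$ then dominates $HH^*$ and has trace at least $cn^3$, so that $G_n\le Cn^{-3/2}$.

Given the states, the observations are independent, take values in a standard Borel space $F$, and satisfy
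$$\mathbb P[Y_n\in dy\mid X]=g(HX_n,y)\,\lambda(dy).$$
Here $g$ is jointly measurable, and the probability distribution $\lambda$ describes an observation of an empty scene. The likelihood function is $\Psi_n(x)=g(Hx,Y_n)$.

**Assumption S** (Homogeneous sensor). Under $\lambda$, the random field $u\mapsto g(u,\cdot)$ is stationary on $\mathbb R^d$. The function
$$\Gamma(u):=\int_F g(0,y)\,g(u,y)\,\lambda(dy)$$
is finite and continuous, $\Gamma\ge1$, $\Gamma_0:=\Gamma(0)>1$, and $\Gamma(u)\to1$ as $|u|\to\infty$.

Assumptions K and S are in force throughout. No rate of decay is required of $\Gamma-1$. Notice that $\Gamma\le\Gamma_0$.

**Example 2.2.** (a) *Clutter.* The observation is a Poisson process of intensity $\kappa$ on $\mathbb R^d$. With probability $p_D>0$ a point $HX_n+V_n$ is added, where $V_n$ has a density $f\in L^2$. Then
$$g(u,y)=1-p_D+\frac{p_D}{\kappa}\sum_{v\in y}f(v-u),\qquad \Gamma(u)=1+\frac{p_D^2}{\kappa}\int f(v)f(v-u)\,dv .$$

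(b) *Images.* The observation is spatial white noise plus $f(\cdot-HX_n)$, with $f\in L^2$ nonnegative and nonzero. Then $\Gamma(u)=\exp\int f(v)f(v-u)\,dv$.

(c) *Fresh terrain.* The observation is a map $\zeta_n$ together with the reading $\zeta_n(HX_n)+\sigma V_n$, with $V_n$ standard Gaussian and $\sigma>0$. The maps are independent centered stationary Gaussian fields of unit variance, with continuous covariance $k\ge0$ vanishing at infinity. Under $\lambda$ the map and the reading are independent, and the Mehler formula gives $\Gamma=(1-k/(1+\sigma^2))^{-1}$.

We use the following notation.

- $R_n(x,dx')=q(x'-Ax)\Psi_n(x')\,dx'$. For $\nu\in\mathcal P(E)$, the measure $R_n\cdots R_{k+1}\nu$ has total mass $Z_{k,n}(\nu)$, and its normalization is $\bar R_{n:k+1}(\nu)$. We put $Z_n=Z_{0,n}$. The optimal filter is $\mu_n=\bar R_{n:1}(\mu_0)$.
- $\mathbb P_\nu$ is the law of the model with $X_0\sim\nu$. We put $\mathbb P_x=\mathbb P_{\delta_x}$ and $\mathbb P=\mathbb P_{\mu_0}$. Under $\mathbb P^\circ$ the observations are i.i.d. with law $\lambda$.
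- $\mathcal F_n$ is generated by the states, the observations and any simulated variables up to time $n$. Given $\mathcal F_k$, the future of the model has law $\mathbb P_{X_k}$.
- $\|\cdot\|$ is the total variation norm on measures, and $B(x,r)$ is the closed ball. The Hilbert metric is $h(\mu,\mu')=\log(\|d\mu/d\mu'\|_\infty\|d\mu'/d\mu\|_\infty)$.
- $c$ and $C$ are positive constants which may change from line to line and never depend on time.

Thus $Z_n(\nu)$ is the density of $Y_{1:n}$ under $\mathbb P_\nu$ w.r.t. $\mathbb P^\circ$. Since $q>0$, the event $\{Z_n(\nu)>0\}$ does not depend on $\nu$, so wrongly initialized filters are a.s. well defined.

Two facts will be used repeatedly. The first is *homogeneity*: under $\mathbb P^\circ$, the sequence of fields $\Psi_k(A^kx+\cdot)$, $k\ge1$, has a law independent of $x$. For the second, let $X$ and $X'$ be independent copies of the signal under $\mathbf P$, started from $\mu$ and $\nu$, and let $\Delta_k=X_k-X_k'$. Integrating out the observations gives, for any $\Phi\ge0$,
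$$\mathbb E_\mu\int\Phi(X,x')\prod_{k=1}^n\Psi_k(x_k')\,\mathbb P_\nu(dx')=\mathbf E\Big[\Phi(X,X')\prod_{k=1}^n\Gamma(H\Delta_k)\Big].\tag{2}$$
In particular $\mathbb E^\circ[Z_n(\nu)^2]\le\Gamma_0^n$. The sequence $\Delta_k$ is a Markov chain of the same form as the signal, with noise covariance $2\,\mathrm{Id}$.

**Definition 2.3.** Let $D_n=\mathbb E_0\log Z_n(\delta_0)$. The *information rate* is $I=\lim_n(D_n-D_{n-1})$.

The increment $D_n-D_{n-1}$ is the mean relative entropy w.r.t. $\lambda$ of the law of $Y_n$ given $Y_{1:n-1}$. Conditioning also on $X_1$ increases it by convexity, and turns it into $D_{n-1}-D_{n-2}$ by homogeneity. Hence the increments decrease to $I\ge0$, and $D_n\ge nI$.

## 3. Likelihood ratio and contraction estimates

We first show that if $I>0$, the likelihood ratio grows exponentially from any initial condition that charges a neighborhood of the true state. We then show that a large likelihood ratio forces contraction.

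**Proposition 3.1.** *If $I>0$, there is $\gamma>0$ such that for all $x\in E$, $\nu\in\mathcal P(E)$, $r>0$ and $n\ge0$,*
$$\mathbb E_x\big[Z_n(\nu)^{-1/4}\big]\le C\,\nu(B(x,r))^{-1/4}\,e^{Cr^2-\gamma n}.\tag{3}$$

**Proof.** We use the fractional moment method of [4], with an exponent close to one. Let $Z=Z_L(\delta_0)$ and $U=L^{-1}\log Z$. Since $\mathbb E_0Z\le\Gamma_0^L$ and $\mathbb E_0Z^{-1}\le1$, the Jensen inequality gives $\mathbb E_0e^{|U|}\le1+\Gamma_0$. Also $\mathbb E_0U\ge I$. For $0<t\le\frac12$ we have $e^{-tU}\le1-tU+4t^2e^{|U|}$. We can therefore fix $t$ and $\vartheta<1$, *independent of $L$*, such that
$$\mathbb E^\circ Z^\theta=\mathbb E_0e^{-tU}\le\vartheta,\qquad\text{where }\theta=1-t/L\ge\tfrac12 .$$

Let $B_i=\varepsilon(i+[0,1)^m)$ for $i\in\mathbb Z^m$, and let $q^*(w)=\sup_{x\in B_0}q(w-Ax)$. Fix $\varepsilon\le1$ so small that $\vartheta+(\int q^*-1)^{1/2}<1$. Define $Z^*(i)$ as $Z$, but with $q^*$ in place of $q$ in the first step, and with the endpoint restricted to $B_i$. Let $Z^*=\sum_iZ^*(i)\ge Z$.

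A path from $0$ determines indices $i_1,i_2,\dots$ by
$$z_0=0,\qquad z_j=A^Lz_{j-1}+\varepsilon i_j,\qquad x_{jL}\in z_j+B_0 .$$
The paths with given indices contribute to $Z_{kL}(\delta_0)$ at most a product of $k$ factors, the $j$th being $Z^*(i_j)$ computed from the fields $\Psi_{(j-1)L+l}(A^lz_{j-1}+\cdot)$, $1\le l\le L$. Under $\mathbb P^\circ$ these factors are independent. Subadditivity of $s\mapsto s^\theta$ and homogeneity yield
$$\mathbb E^\circ Z_{kL}(\delta_0)^\theta\le\Big(\sum_i\mathbb E^\circ Z^*(i)^\theta\Big)^k.\tag{4}$$

Let $J$ be the set of indices for which $B_i$ meets $B(0,L^{m+1})$. By the Hölder inequality, and since $\mathbb E^\circ(Z^*-Z)=\int q^*-1$,
$$\sum_{i\in J}\mathbb E^\circ Z^*(i)^\theta\le|J|^{t/L}\,\mathbb E^\circ (Z^*)^\theta\le|J|^{t/L}\Big[\vartheta+\Big(\int q^*-1\Big)^{1/2}\Big].$$
Here $|J|$ is polynomial in $L$, so $|J|^{t/L}\to1$. Next, $q^*$ is bounded by a multiple of a Gaussian density, so by (1)
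$$\mathbb E^\circ Z^*(i)^\theta\le(\mathbb E^\circ Z^*(i))^\theta\le C\exp\{-c\,\mathrm{dist}(0,B_i)^2/L^{2m}\}.$$
The sum of these terms over $i\notin J$ tends to zero as $L\to\infty$. Hence the sum in (4) is less than one for some $L$. Since $Z_n(\delta_0)^\theta$ is a $\mathbb P^\circ$-supermartingale and $\theta\ge\frac12$, we obtain $\mathbb E^\circ Z_n(\delta_0)^{1/2}\le Ce^{-2\gamma n}$ for some $\gamma>0$ and all $n$.

From time $1$ onward, the density of $\mathbb P_x$ w.r.t. $\mathbb P_{x'}$ is $q(X_1-Ax)/q(X_1-Ax')$, whose second moment is $e^{|A(x-x')|^2}$. Since $\mathbb E_{x'}Z_n(\delta_{x'})^{-1/2}=\mathbb E^\circ Z_n(\delta_0)^{1/2}$, the Cauchy–Schwarz inequality gives
$$\mathbb E_xZ_n(\delta_{x'})^{-1/4}\le Ce^{|A(x-x')|^2/2-\gamma n}.$$
Restricting $\nu$ to $B(x,r)$ and using the convexity of $s\mapsto s^{-1/4}$ yields (3). □

For a pair of paths $x,x'$ with difference $\Delta$, define
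$$\tau_k:=\Big(1-\frac{q(x_k'-Ax_{k-1})\,q(x_k-Ax_{k-1}')}{q(x_k-Ax_{k-1})\,q(x_k'-Ax_{k-1}')}\Big)^+=\big(1-e^{-A\Delta_{k-1}\cdot\Delta_k}\big)^+ .$$
The Birkhoff contraction coefficient is determined by the worst value of this cross ratio, and equals one here. We shall instead average it along posterior paths.

**Lemma 3.2.** *For any $\eta>0$ there are $r_0$, $C$ and $p\ge1$ such that, for any $\Delta_0$ and any $n$,*
$$\mathbf E\prod_{k=1}^n\Gamma(H\Delta_k)^2\,\mathbf 1_{\{|\Delta_k|>r_0\}}\le Ce^{\eta n},\tag{5}$$
$$\mathbf E\prod_{k=1}^n\Gamma(H\Delta_k)\,\tau_k^p\le Ce^{\eta n}.\tag{6}$$

**Proof.** Choose $L\ge m$ with $2\Gamma_0^{2m}\le e^{\eta L}$. The polynomial $k\mapsto HA^k\Delta_0$ has degree less than $m$. By Assumption K, its values at any $m$ distinct integers determine $\Delta_0$. Hence there is $c>0$ such that $|HA^k\Delta_0|\ge c|\Delta_0|$ for all but at most $m-1$ values of $k\in\{1,\dots,L\}$. Since $\Gamma\to1$ at infinity, bounded convergence provides $r_0$ such that
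$$\mathbf E\prod_{k=1}^L\Gamma(H\Delta_k)^2\le2\Gamma_0^{2m}\le e^{\eta L}\qquad\text{if }|\Delta_0|>r_0 .$$
The Markov property at multiples of $L$ gives (5), the first and last blocks being absorbed in $C$.

If $|\Delta_0|\le r_0$, then $\tau_1\le1-\exp\{-C(1+|\Delta_1-A\Delta_0|)\}$. This bound is less than one, and its law does not depend on $\Delta_0$. Hence $\mathbf E\tau_1^p\le\Gamma_0^{-L}$ for some $p$, uniformly over $|\Delta_0|\le r_0$. As $\Gamma\le\Gamma^2$ and $\tau_k\le1$, the left-hand side of (6) with $n=L$ is at most $e^{\eta L}$ for every $\Delta_0$. Iteration gives (6). □

Let $T_n(\mu,\nu)$ be the mean of $\tau_1\cdots\tau_n$ when $x$ and $x'$ are drawn independently from the posterior distributions of the path given $Y_{1:n}$, with priors $\mu$ and $\nu$. Define $T_{k,n}$ in the same way on the interval from $k$ to $n$.

**Proposition 3.3.** *For any $\mu,\nu\in\mathcal P(E)$,*
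$$\|\bar R_{n:1}(\mu)-\bar R_{n:1}(\nu)\|\le2\,T_n(\mu,\nu),\tag{7}$$
*and with $\eta$, $p$ and $C$ as in Lemma 3.2,*
$$\mathbb E_\mu\big[Z_n(\nu)\,T_n(\mu,\nu)^p\big]\le Ce^{\eta n}.\tag{8}$$

**Corollary 3.4.** *If $I>0$, then for all $x$, $\nu$, $r>0$ and $n\geq 0$,*
$$\mathbb E_xT_n(\delta_x,\nu)\le C\,\nu(B(x,r))^{-1/4}\,e^{Cr^2-cn}.\tag{9}$$

Indeed, by (3) the event $\{Z_n(\nu)\le e^{2\gamma n}\}$ has probability at most $C\nu(B(x,r))^{-1/4}e^{Cr^2-\gamma n/2}$. By (8) with $\eta=\gamma$, its complement contributes at most $Ce^{-\gamma n/p}$.

**Remark 3.5.** Estimate (8) is uniform in both initial conditions and does not require $I>0$. It is an a posteriori estimate: a filter is unlikely both to be wrong and to have an exponentially large normalization constant.

**Proof of Proposition 3.3.** We split the kernel of the pair, in the spirit of [7, 13]. Write
$$1-\tau_1\cdots\tau_n=\sum_{k=1}^n\tau_1\cdots\tau_{k-1}(1-\tau_k).$$
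The product of $1-\tau_k$ with the transition density of the pair at step $k$ is the minimum of the numerator and the denominator in the definition of $\tau_k$. It is therefore symmetric in $(x_k,x_k')$. The likelihood factors from time $k$ onward and the later transitions are also unchanged when the two paths are exchanged from time $k$ onward. Hence each term of the sum integrates $\phi(x_n)-\phi(x_n')$ to zero, for any bounded $\phi$. This proves (7).

By the Jensen inequality, $T_n^p$ is at most the posterior mean of $(\tau_1\cdots\tau_n)^p$. Under $\mathbb P_\mu$, the true path is a draw from the posterior with prior $\mu$. So (2) bounds the left-hand side of (8) by that of (6). □

## 4. Stability of nonlinear filters

We begin with a wrong initial condition, on which nothing is assumed.

**Theorem 4.1.** *If $I>0$, there is $c>0$ such that for every $\nu\in\mathcal P(E)$,*
$$\mathbb E\|\mu_n-\bar R_{n:1}(\nu)\|\le C_\nu\,e^{-cn}.$$

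**Proof.** By (7), the norm is at most $2T_n(\delta_{X_0},\mu_0)+2T_n(\delta_{X_0},\nu)$. Choose $r$ so that $\mu_0$ and $\nu$ both give mass at least $\frac12$ to $B(x,r)$ for every $x$ in the support of $\mu_0$, and apply (9). □

Next, let $\mu_n'$ be an $\mathcal F_n$-adapted sequence of probability distributions with $\mu_0'=\mu_0$, which commits an error at every step.

**Assumption H** (Local errors in the Hilbert metric). Almost surely, $h(\mu_k',\bar R_k(\mu_{k-1}'))\le\delta$ for all $k\ge1$.

**Theorem 4.2.** *If $I>0$ and Assumption H holds with $\delta\le\gamma$, then for all $p\ge1$ and $r>0$,*
$$\sup_n\mathbb E\,\mu_n'\{x:|x-X_n|>r\}\le C_p\,r^{-p},\tag{10}$$
*and*
$$\sup_n\mathbb E\|\mu_n-\mu_n'\|\le C\delta .\tag{11}$$
*The constants do not depend on $\delta$ or on the sequence $\mu'_n$. In particular, (10) holds for the optimal filter.*

**Theorem 4.3.** *If $I=0$, then $|HX_n-U_n|\to\infty$ in probability for any sequence of estimators $U_n=U_n(Y_{1:n})$.*

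**Corollary 4.4.** *The mean square error of the optimal filter is bounded in time if and only if $I>0$.*

**Proof of Theorem 4.2.** The density of $\mu_k'$ w.r.t. $\bar R_k(\mu'_{k-1})$ has the form $e^{V_k}$ with $|V_k|\le\delta$. So $\mu_n'$ is the final marginal of the posterior path distribution computed with the likelihoods $\Psi_ke^{V_k}$.

Take $r_0$ as in (5) with $\eta=\gamma$, and larger than the diameter of the support of $\mu_0$. Classify the paths $x$ by the last time $k\le n$ at which $|x_k-X_k|\le r_0$, and put $j=n-k$. Let $\nu_k$ be $\mu_k'$ conditioned on $B(X_k,r_0)$. If that ball has no mass, the $k$th term below is omitted. Then
$$\mu_n'\{|x-X_n|>r\}\le\sum_{k=0}^n\min\Big(1,\frac{e^{2\delta j}S_k}{Z_{k,n}(\nu_k)}\Big),$$
where $S_k$ is the part of $Z_{k,n}(\nu_k)$ due to the paths with $|x_l-X_l|>r_0$ for $k<l\le n$ and $|x_n-X_n|>r$. By (2), the Cauchy–Schwarz inequality, (5) and (1),
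$$\mathbb E[S_k\mid\mathcal F_k]\le Ce^{\gamma j/2}\sup_{|\Delta_0|\le r_0}\mathbf P(|\Delta_j|>r)^{1/2}\le C_p\,e^{\gamma j/2}\big((1+j)^m/r\big)^{8p}.$$
Now use $\min(1,s)\le s^{1/8}$ and $\mathbb E(S/Z)^{1/8}\le(\mathbb ES)^{1/8}(\mathbb EZ^{-1/4})^{1/2}$. By (3), the $k$th term has mean at most
$$C_p\,r^{-p}(1+j)^{mp}\exp\Big\{\Big(\frac\delta4+\frac\gamma{16}-\frac\gamma2\Big)j\Big\}.$$
This is summable in $j$, which proves (10).

By (10), the event $\{\mu_k'(B(X_k,r))<\frac12\}$ has probability at most $C_pr^{-2p}$. On its complement we apply (9), with $r$ a small multiple of $\sqrt{1+j}$. This gives, for every $p$,
$$\sup_k\mathbb E\,T_{k,k+j}(\delta_{X_k},\mu_k')\le C_p(1+j)^{-p}.\tag{12}$$

As in [15], decompose the global error as
$$\mu_n'-\mu_n=\sum_{k=1}^n\big[\bar R_{n:k+1}(\mu_k')-\bar R_{n:k+1}(e^{-V_k}\mu_k')\big].$$
Let $\pi$ be the posterior distribution of the state at time $k$, given $Y_{k+1:n}$, with prior $\mu_k'$. For $|\phi|\le1$, let $\psi(x)=\langle\bar R_{n:k+1}(\delta_x),\phi\rangle$. The $k$th term applied to $\phi$ equals
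$$\int\Big(1-\frac{e^{-V_k(x)}}{\langle\pi,e^{-V_k}\rangle}\Big)\big(\psi(x)-\psi(X_k)\big)\,\pi(dx).$$
By (7), its absolute value is at most
$$2(e^{2\delta}-1)\int T_{k,n}(\delta_{X_k},\delta_x)\,\pi(dx)=2(e^{2\delta}-1)\,T_{k,n}(\delta_{X_k},\mu_k').$$
Summing over $k$ and using (12) with $p=2$ yields (11). □

**Proof of Theorem 4.3.** Let $\pi_n=Q\mu_{n-1}$ and $f_n(y)=\int g(Hx,y)\,\pi_n(dx)$. Conditioning on $X_0$ shows that
$$\mathbb E\int f_n\log f_n\,d\lambda\le D_n-D_{n-1}\longrightarrow0 .$$
By the Pinsker inequality, $f_n\to1$ in $L^1(\mathbb P\otimes\lambda)$. By the Jensen inequality and stationarity, $\int(f_n^2-t)^+d\lambda\le\int(g(0,\cdot)^2-t)^+d\lambda$ for all $t$. So the $f_n^2$ are uniformly integrable, and
$$\mathbb E\iint\big(\Gamma(Hx-Hx')-1\big)\,\pi_n(dx)\,\pi_n(dx')=\mathbb E\int(f_n-1)^2d\lambda\longrightarrow0 .$$

Let $c_n(r)=\sup_u\pi_n\{|Hx-u|\le r\}$. The function $\Gamma-1$ is nonnegative, and bounded below by a positive constant near the origin. Hence $\mathbb Ec_n(r)\to0$ for small $r$, and by covering for every $r$. Finally, by the Cauchy–Schwarz inequality,
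$$\mathbb P(|HX_n-U_n|\le r)=\mathbb E\iint g(Hx,y)\,\mathbf 1_{\{|Hx-U_n(Y_{1:n-1},y)|\le r\}}\,\pi_n(dx)\,\lambda(dy)\le\big(\Gamma_0\,\mathbb Ec_n(r)\big)^{1/2}.\qquad\square$$

## 5. Positivity of the information rate

For recurrent signals we need local statistics with light tails that respond to the target.

**Assumption T** (Local tests). There are functions $\omega_i$ on $F$, $i\in\mathbb Z^d$, and a function $b\ge0$ that is not a.e. zero, such that for any finitely supported real family $(a_i)$,
$$\int e^{\sum a_i\omega_i}\,d\lambda\le e^{\frac12\sum a_i^2},\qquad\int\omega_i(y)\,g(u,y)\,\lambda(dy)=b(u-i).$$

In Example 2.2(a), take for $\omega_i$ the centered indicator that the cube $i+[0,1)^d$ contains a point. In (b), take the integral of the image over that cube. In (c), if $s=\sum_ik(i)$ is finite, take $s^{-1/2}\zeta(i)$ times the sign of the reading.

**Theorem 5.1.** (i) *If the signal is recurrent and Assumption T holds, then $I>0$.*

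(ii) *If the signal is transient and $G\int(\Gamma-1)\,du<1$, then $I=0$.*

**Corollary 5.2.** *In Example 2.2(a), a recurrent signal has $I>0$ for every clutter intensity $\kappa$. For a transient signal there is $\kappa_c\in(0,Gp_D^2]$ such that $I>0$ for $\kappa<\kappa_c$ and $I=0$ for $\kappa>\kappa_c$.*

Both rest on a finite horizon criterion.

**Lemma 5.3.** *Suppose that $A=\mathrm{Id}$ or $L=1$, and let $\mathcal C$ be the cube of side $\sqrt L$ centered at $0$. There is $C_0$, depending only on $A$ and $m$, such that for any $S=S(Y_{1:L})$ in $L^2(\mathbb P^\circ)$,*
$$LI\ge\inf_{x\in\mathcal C}\mathbb E_xS-\log\mathbb E^\circ e^S-C_0 .$$

**Proof.** Work under $\mathbb P_0$. Let $z_0=0$, and let $z_j$ be the point of $A^Lz_{j-1}+\sqrt L\,\mathbb Z^m$ nearest to $X_{jL}$. In both cases the lattice variables $(z_j-A^Lz_{j-1})/\sqrt L$ have a first moment bounded in terms of $A$ and $m$. Each therefore has entropy at most some $C_0$. Conditioning on $z_{0:k-1}$ thus increases the mean relative entropy of $Y_{1:kL}$ w.r.t. $\mathbb P^\circ$ by at most $kC_0$.

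Split this conditional relative entropy into $k$ blocks by the chain rule. By convexity, the term of the block starting at time $jL$ can only decrease if we condition on $z_{0:j}$ alone. It is then the mean relative entropy of $Y_{1:L}$ under an initial distribution supported in $z_j+\mathcal C$. By homogeneity and the Donsker–Varadhan inequality, this is at least $\inf_{\mathcal C}\mathbb E_xS-\log\mathbb E^\circ e^S$. Divide by $k$ and let $k\to\infty$. □

**Proof of Theorem 5.1.** (i) We use a quadratic statistic of the type introduced by Lacoin [14]. Here $d=m\le2$. For even $s\in[L/4,L/2]$ and odd $t\in(s,s+L/2]$, put
$$\Lambda(s,i;t,j)=\frac1{t-s}\,\mathbf 1_{\{|i|\le\sqrt L,\ |j-i|\le\sqrt{t-s}\}},\qquad S=\frac1{2|\Lambda|}\sum\Lambda(s,i;t,j)\,\omega_i(Y_s)\,\omega_j(Y_t).$$
The Hilbert–Schmidt norm $|\Lambda|$ satisfies
$$|\Lambda|^2\le CL^{1+d/2}\sum_{k\le L}k^{d/2-2}\le CL^2\log L .$$
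Restrict $b$ to a bounded set on which its integral is positive, and bound the Gaussian densities from below. For $x\in\mathcal C$, on the support of $\Lambda$, this gives
$$\mathbb E_x[\omega_i(Y_s)\omega_j(Y_t)]=\mathbb E_x[b(HX_s-i)\,b(HX_t-j)]\ge c\,L^{-d/2}(t-s)^{-d/2}.$$
Summation yields $\mathbb E_xS\ge cL\log L/|\Lambda|\ge c\sqrt{\log L}$.

For the exponential moment we use a Gaussian comparison, as in [18]. Let $\omega'$ collect the variables at odd times, let $\Lambda_1=\Lambda/(2|\Lambda|)$, and let $\Xi$ be an independent standard Gaussian vector. Integrating first over even and then over odd times,
$$\mathbb E^\circ e^S\le\mathbb E^\circ e^{|\Lambda_1\omega'|^2/2}=\mathbb E^\circ e^{\Xi\cdot\Lambda_1\omega'}\le\mathbb E^\circ e^{|\Lambda_1^*\Xi|^2/2}\le(1-|\Lambda_1|^2)^{-1/2}\le2 .$$
Lemma 5.3 with $L$ large gives $I>0$.

(ii) Expand the product of the factors $1+(\Gamma(H\Delta_k)-1)$ in (2). Given $\Delta_k$, the density of $H\Delta_{k+l}$ is at most $G_l$. Hence
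$$\mathbb E_0Z_n(\delta_0)\le\sum_{j\ge0}\Big(G\int(\Gamma-1)\,du\Big)^j<\infty ,$$
and $D_n$ is bounded. □

**Proof of Corollary 5.2.** The recurrent case is (i). Adding independent clutter cannot increase relative entropy, so $I$ is nonincreasing in $\kappa$. Since $\int(\Gamma-1)\,du=p_D^2/\kappa$, part (ii) gives $I=0$ for $\kappa>Gp_D^2$.

For small $\kappa$, take $L=1$. Choose a ball that contains the target's point with probability at least $p_D/2$, for every initial state in $\mathcal C$. Let $S=\log(1/\kappa)$ if the ball contains a point of $Y_1$, and $S=0$ otherwise. Then $\mathbb E^\circ e^S$ is bounded independently of $\kappa$, while $\mathbb E_xS\ge\frac12p_D\log(1/\kappa)$. By Lemma 5.3, $I>0$ for small $\kappa$. □

## 6. Uniform convergence of sequential particle filters

The algorithm has two parts. A tracker, whose cost is random but does not depend on the required accuracy, maintains a rough estimate of the state. Ordinary particle filters are restarted periodically around this estimate.

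### 6.1. Notation and preliminary results

The error of an approximation $\mu_n'$ is measured by
$$e_n(\mu_n'):=\sup_{|\phi|\le1}\mathbb E\big|\langle\mu_n-\mu_n',\phi(\cdot,Y_{1:n})\rangle\big|\le2,$$
where $\phi$ is measurable and may depend on the observations. This is the observation-averaged form of the weak distance of [15].

The interacting particle filter (IPF) started from $\mu_0^N=\nu$ is
$$\mu_{k-1}^N\ \longrightarrow\ S^N(Q\mu_{k-1}^N)\ \longrightarrow\ \mu_k^N\propto\Psi_k\,S^N(Q\mu_{k-1}^N),$$
where $S^N(\pi)$ is the empirical distribution of $N$ independent draws from $\pi$. The correction is skipped if all weights vanish.

Averaging over the observations, as in Theorem 6.10 of [15], shows that the error of the IPF grows only polynomially with time.

**Lemma 6.1.** *Let $\nu$ be supported in $B(z,r)$ with $r\ge1$. For any $n\ge1$ and any $|\phi|\le1$,*
$$\mathbb E_\nu\big|\langle\bar R_{n:1}(\nu)-\mu_n^N,\phi(\cdot,Y_{1:n})\rangle\big|\le C\,(rn)^{(m+1)^2}N^{-1/2}.$$

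**Proof.** Let $\pi_k=Q\mu_{k-1}^N$, and let $\mathcal H_k$ be the history of the particles and the observations up to time $k$. Define an auxiliary law $\tilde{\mathbb P}$ by running the same algorithm, but drawing $Y_k$ from the density $\langle S^N(\pi_k),g(H\cdot,y)\rangle$. Under $\tilde{\mathbb P}$, the conditional mean of $\mu_k^N$ given the particles and the past is $S^N(\pi_k)$. Hence $\tilde{\mathbb E}\pi_k=Q^k\nu$.

Let $M_k$ be the law of $(\mathcal H_k,X_{k+1})$ under $\mathbb P_\nu$. Let $\tilde M_k$ be the law under $\tilde{\mathbb P}$ of $\mathcal H_k$ together with a draw from $\pi_{k+1}$. Then $M_0=\tilde M_0$ and $M_k=M_{k-1}\mathcal K_k$, where the Markov kernel $\mathcal K_k$ generates the new particles, the observation and the next state. Therefore
$$\|M_k-\tilde M_k\|\le\|M_{k-1}-\tilde M_{k-1}\|+\|\tilde M_{k-1}\mathcal K_k-\tilde M_k\|.$$
The last term equals
$$\tilde{\mathbb E}\iint\big|\langle S^N(\pi_k)-\pi_k,\ g(H\cdot,y)\,q(x'-A\,\cdot)\rangle\big|\,\lambda(dy)\,dx'\le\sqrt{\Gamma_0/N}\int f_{k+1}(x')^{1/2}dx',$$
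where $f_{k+1}$ is the density of $Q^{k+1}\nu$. We have used the variance bound for an empirical mean, the Jensen inequality and $q^2\le q$. By the Cauchy–Schwarz inequality with weight $(1+|x'-A^{k+1}z|)^{m+1}$ and by (1), the last integral is at most $C(r(1+k)^m)^{(m+1)/2}$.

At step $n$, replace the next state by a sign whose conditional mean is $\phi(X_n,Y_{1:n})$ under $\mathbb P_\nu$, and $\langle\mu_n^N,\phi(\cdot,Y_{1:n})\rangle$ under $\tilde{\mathbb P}$. The same computation bounds the last local term by $2\sqrt{\Gamma_0/N}$.

If two joint laws are at distance $e$, their conditional laws given the first coordinate are at mean distance at most $2e$. Under $\mathbb P_\nu$, the law of $X_n$ given $\mathcal H_n$ is $\bar R_{n:1}(\nu)$. Summing the local terms completes the proof. □

### 6.2. Sequential tracker

Assume that $I>0$, and let $\gamma$ be as in Proposition 3.1. The tracker has parameters $\alpha\ge m$ and $\ell_0$. Put
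$$a=\frac{\gamma}{2m},\qquad\theta=\frac m{16\alpha},\qquad N(\ell)=\lceil\Gamma_0^{2\ell}e^{\gamma\ell}\rceil .$$
Time is divided into consecutive *trials*. Each has a center $z$ and a length $\ell$, initially $0$ and $\ell_0$. A trial starting at time $s$ has three steps.

*Step (i) (Search).* Simulate $N(\ell)$ independent signal paths $\xi^i_{s:s+\ell}$, started uniformly in $B(z,e^{(1+\theta)a\ell})$. Accumulate the weights $w^i=\prod_{k=s+1}^{s+\ell}\Psi_k(\xi_k^i)$, and let $\hat Z$ be their average. Meanwhile, output $z_{s+t}=A^tz$ for $0\le t<\ell$.

*Step (ii) (Acceptance).* If $\hat Z\ge e^{\gamma\ell}$, select $i$ with probability proportional to $w^i$. The next trial has center $\xi^i_{s+\ell}$ and length $\max(\ell_0,\ell-\lfloor\theta\ell\rfloor)$.

*Step (iii) (Rejection).* Otherwise the next trial has center $A^\ell z$ and length $\ell+\lfloor\theta\ell\rfloor$.

Confirming a track by its likelihood ratio is classical [19], and a search effort that varies with the noise is familiar from sequential decoding [10]. The rule in [15] adds particles within one time step. Here a small likelihood leads to a wider and longer search. Let $N_n$ be the number of paths at which $\Psi_n$ is evaluated.

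**Theorem 6.2.** *If $I>0$, then for any $p\ge1$ the parameters $\alpha$ and $\ell_0$ can be chosen so that*
$$\sup_n\mathbb E|X_n-z_n|^p<\infty\qquad\text{and}\qquad\sup_n\mathbb EN_n^p<\infty .$$

**Proof.** Consider one trial, conditionally on $\mathcal F_s$. Let $\rho=|X_s-z|$ and $r=e^{a\ell}$, and denote with a prime the same quantities for the next trial. Call the trial *covered* if $\rho\le r^{1+\theta}$. Call it *bad* if it is covered and rejected, or if it is accepted with $\rho'>\sqrt r$. We assume $e^{\gamma\ell_0}\ge2$. The constants in (13) and (14) below do not depend on $\ell_0$.

We first show that
$$\mathbb P(\text{bad}\mid\mathcal F_s)\le Ce^{-\gamma\ell/4}.\tag{13}$$
Let $\nu$ be the uniform distribution of Step (i), and let $Z=Z_{s,s+\ell}(\nu)$. In a covered trial $\nu(B(X_s,1))\ge ce^{-2ma\ell}=ce^{-\gamma\ell}$. So by (3), the event $\{Z\le e^{2\gamma\ell}\}$ has probability at most $Ce^{-\gamma\ell/4}$. Under $\mathbb P^\circ$, the mean square of $\hat Z-Z$ is at most $\Gamma_0^\ell/N(\ell)$, and the density of the true law has second moment at most $\Gamma_0^\ell$. Hence
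$$\mathbb E[|\hat Z-Z|\mid\mathcal F_s]\le\Gamma_0^\ell N(\ell)^{-1/2}\le e^{-\gamma\ell/2}.$$
If $Z>e^{2\gamma\ell}$, rejection requires $|\hat Z-Z|>1$. This bounds the probability that a covered trial is rejected.

By Step (ii) and (2), the probability of acceptance with $\rho'>\sqrt r$ is at most
$$e^{-\gamma\ell}\,\mathbf E\Big[\prod_{k=1}^\ell\Gamma(H\Delta_k);\ |\Delta_\ell|>e^{a\ell/2}\Big].$$
By (5) with $\eta=\gamma/2$, the paths $\Delta$ that stay outside $B(0,r_0)$ contribute at most $Ce^{-\gamma\ell/2}$. By (1), the probability of visiting that ball and ending outside $B(0,e^{a\ell/2})$ is at most $C\ell\exp\{-ce^{a\ell}/\ell^{2m}\}$. This remains negligible after multiplication by $\Gamma_0^\ell$, and (13) follows.

Next we introduce the Lyapunov function
$$V=u^{2\alpha}r^{-\alpha},\qquad u=\max(\rho,r).$$
Let $\Theta$ be $1+2\|A^\ell\|$, plus the norm of the noise accumulated by the signal during the trial, plus the largest such norm among the simulated paths. Since $\log N(\ell)\le C\ell$, estimate (1) shows that $\Theta$ has $L^{4\alpha}$ norm at most $C\ell^{m+1}$. There are three cases.

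- The trial is accepted and not bad. Then $\rho'\le\sqrt r\le r'$, so $V'=(r')^\alpha\le e^{\alpha a\ell_0}+Ve^{-\alpha a\lfloor\theta\ell\rfloor}$.
- The trial is rejected and not covered. Then $r'\le\rho$, so $u'\le\Theta u$ and $V'\le\Theta^{2\alpha}Ve^{-\alpha a\lfloor\theta\ell\rfloor}$.
- The trial is bad. Then $u'\le\Theta ur^\theta$ and $r'\ge r^{1-\theta}$, so $V'\le\Theta^{2\alpha}Ve^{3\alpha a\theta\ell}$.

Notice that $4\alpha a\theta=\gamma/8$. Using (13) and the Cauchy–Schwarz inequality in the third case yields
$$\mathbb E[V'\mid\mathcal F_s]\le e^{\alpha a\ell_0}+\beta_\ell V,\qquad\beta_\ell=C\ell^{2\alpha(m+1)}e^{-\gamma\ell/32}.\tag{14}$$

Fix $\ell_0\ge1/\theta$ with $\sum_{\ell\ge\ell_0}\beta_\ell\le\frac12$. Let $v_n=\mathbb E[V;\text{ a trial starts at time }n]$, with $v_n=0$ for $n<0$. At most one trial ends at a given time, so for $n\ge1$,
$$v_n\le e^{\alpha a\ell_0}+\sum_{\ell\ge\ell_0}\beta_\ell\,v_{n-\ell}.$$
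Since $v_0$ is finite, induction shows that $v_n$ is bounded.

Finally, a trial in progress at time $n$ started at some time $n-t$ with $t\le\ell$. For that trial $V\ge u^\alpha$ and $u\ge e^{at}$, hence $u^{\alpha/2}\le Ve^{-\alpha at/2}$. Choose $\alpha\ge2p$ so large that $N(\ell)^p\le Ce^{\alpha a\ell/2}$ for all $\ell$. By (1),
$$\mathbb E|X_n-z_n|^p+\mathbb EN_n^p\le C\sum_{t\ge0}(1+t)^{mp}e^{-\alpha at/2}\,v_{n-t},$$
which is bounded in $n$. □

### 6.3. Sequential particle filter

Fix integers $L\ge2$ and $N$, and run the tracker. At each time $s=0,L,2L,\dots$, start an IPF with $N$ particles and run it for $2L$ steps. Its initial distribution $\nu_s$ is $\mu_0$ if $s=0$, and uniform on $B(z_s,L)$ otherwise.

The output $\hat\mu_n$ is that of the first IPF for $n\le2L$, and that of the IPF started at $s$ for $s+L<n\le s+2L$. At most $2N+N_n$ particles are used at time $n$, and past observations are not stored.

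**Theorem 6.3.** *Assume that $I>0$, and let $\varepsilon>0$. There is $C$ such that, for every $\delta\in(0,1)$, the parameters can be chosen so that*
$$\sup_ne_n(\hat\mu_n)\le\delta\qquad\text{and}\qquad\sup_n\mathbb E[2N+N_n]\le C\,\delta^{-2-\varepsilon}.$$

**Proof.** It is enough to obtain an error $C\delta$. Take the tracker of Theorem 6.2 with $p\ge\max(1,6(m+1)^2/\varepsilon)$, and set
$$L=\lceil2\delta^{-1/p}\rceil,\qquad N=\lceil\delta^{-2}L^{6(m+1)^2}\rceil .$$
The bound on the cost follows. For $n\le2L$, the bound on the error is Lemma 6.1.

Let $s\ge L$ and $s+L<n\le s+2L$. The event $\Omega_s=\{|X_s-z_s|\le L-1\}$ fails with probability at most $CL^{-p}\le C\delta$. By (7),
$$\|\mu_n-\bar R_{n:s+1}(\nu_s)\|\le2T_{s,n}(\delta_{X_s},\mu_s)+2T_{s,n}(\delta_{X_s},\nu_s).$$
By (12), the first term has mean at most $CL^{-p}$. By (9) with $r=1$, the second has conditional mean at most $CL^{m/4}e^{-cL}\le CL^{-p}$ on $\Omega_s$.

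It remains to compare $\hat\mu_n$ with $\bar R_{n:s+1}(\nu_s)$. On $\Omega_s$, the ball $B(X_s,1)$ lies in the support of $\nu_s$. Integrating
$$q(w-Av)+q(w+Av)\ge2q(w)\,e^{-|Av|^2/2}$$
over $|v|\le1$ gives $Q\delta_{X_s}\le CL^mQ\nu_s$. So, given $\mathcal F_s$, the law of the later observations is at most $CL^m$ times their law under $\mathbb P_{\nu_s}$. By Lemma 6.1, the remaining error is at most $CL^{m+2(m+1)^2}N^{-1/2}\le C\delta$. □

### 6.4. Algorithms with a bounded budget

An algorithm *has budget $N$* if its only access to $Y_n$ is through at most $N$ evaluations of $\Psi_n$, made at time $n$. Each evaluation point may depend on all the values seen before it and on an independent randomization. Memory and computation are otherwise unrestricted. The IPF and the post-regularized particle filter of [15] have budget $N$.

**Assumption F** (Finite range and missed detections). There are $g_0>0$ and $r_1<\infty$ such that $g\ge g_0$ and the following holds. For every $u$, the variable $g(u,\cdot)$ is independent under $\lambda$ of a $\sigma$-field w.r.t. which the field $g$ outside $B(u,r_1)$ is jointly measurable.

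This holds in Example 2.2(a) when $p_D<1$ and $f$ has compact support.

**Theorem 6.4.** *Assume that the signal is transient and that Assumption F holds. For any $N$ and any estimators $U_n$ computed with budget $N$,*
$$|HX_n-U_n|\longrightarrow\infty\qquad\text{in probability.}$$

**Corollary 6.5.** *If in addition $I>0$, any approximation $\mu_n'$ computed with a bounded budget satisfies $e_n(\mu_n')\to2$, whereas Theorem 6.3 achieves any accuracy at bounded mean cost.*

Indeed, apply the theorem to the position of a point drawn from $\mu_n'$. By (10), the mean of $\mu_n$ stays at a tight distance from $X_n$. Hence the mass given by $\mu_n'$ to the ball of radius $r$ around that mean tends to zero in probability. The expected mass given to it by $\mu_n$ is close to one for large $r$, uniformly in $n$. Take $\phi=1$ on this ball and $\phi=-1$ outside.

**Proof of Theorem 6.4.** Condition on the randomization of the algorithm. Given the past, let $P^u$ be the law of the values obtained at time $n$ when $HX_n=u$, and let $P^\circ$ be their law when $Y_n\sim\lambda$. Call the step a *hit* if some evaluation point $x$ satisfies $|Hx-u|\le r_1$. By Assumption F, the two laws coincide on the event that there is no hit, and $P^u\ge g_0P^\circ$. Thus
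$$P^u\ge wP^\circ,\qquad\text{where }w=g_0\text{ on a hit and }w=1\text{ otherwise.}$$
Using an extra coin, included in $\mathcal F_n$, declare the step *blank* with probability $w\,dP^\circ/dP^u$.

Given $\mathcal F_n$, let $\mathbb P^n$ be the law under which the signal continues as usual, while the algorithm receives independent observations with law $\lambda$. By construction, the true conditional law of the states and the values up to time $k$, restricted to the event that all steps in $(n,k]$ are blank, has density $g_0^{J_k}$ w.r.t. $\mathbb P^n$. Here $J_k$ is the number of hits in $(n,k]$.

Under $\mathbb P^n$ the evaluation points are independent of the future signal noise. By Remark 2.1, the mean of $J_\infty$ is at most $vNG$, where $v$ is the volume of $B(0,r_1)\subset\mathbb R^d$. Let $\Omega_n$ be the event that all steps after $n$ are blank. The Jensen inequality yields
$$\mathbb P(\Omega_n\mid\mathcal F_n)\ge g_0^{vNG}>0 .$$
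The events $\Omega_n$ increase and this bound does not depend on $n$. By the Lévy zero–one law their union has probability one, so $\mathbb P(\Omega_n)\to1$.

Under $\mathbb P^n$ the estimator $U_k$ is also independent of the future signal noise. Since $g_0^{J_k}\le1$,
$$\mathbb P(|HX_k-U_k|\le r)\le\mathbb P(\Omega_n^c)+Cr^dG_{k-n}.$$
Letting $k\to\infty$ and then $n\to\infty$ completes the proof. □

**Remark 6.6.** Transience is used through the finiteness of $G$. We do not decide whether a bounded budget is sufficient for recurrent signals.
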